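# Critical exponents for the $L^p$ convergence of deconvolution filters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mollification, Tikhonov regularization and the spectral cutoff all recover a probability density in $L^2$ when the noise has compact support. We ask for which other $p\in(1,\infty)$ they do so. Suppose that the noise density is smooth on a bounded interval and has power behavior at the endpoints. Then Tikhonov regularization and mollification, with a standard second-order mollifier, converge for every density in $L^p$ if and only if $p$ is at least an explicit critical exponent. This exponent belongs to $\{1\}\cup\{4/3,8/7,12/11,\dots\}$. It equals $1$ for uniform noise, and $4/3$ for Epanechnikov or symmetrically truncated Gaussian noise. For the spectral cutoff we prove a dichotomy, valid for these noises and for compactly supported splines: it converges for every $p$, or for $p=2$ only. Uniform noise falls in the second case. For certain mixtures of two uniform laws, all three methods converge for $p=2$ only. The obstructions come from curves in the plane, although the problem is one-dimensional.

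## 1 Introduction

Maréchal, Simar and Vanhems [19] brought mollification to density deconvolution, and compared it with other filter-type methods. They observed that it tolerates zeros in the Fourier transform of the noise. They also argued that its impulse response has a better shape than that of the spectral cutoff. Their consistency theorem is stated in $L^2$, where convergence does not depend on this shape. It is therefore natural to ask whether the theorem remains true in $L^p$, and whether these norms separate the methods.

The later analyses of mollification by Hohage et al. [11] and Karamehmedović et al. [14] are set in Hilbert spaces. So are those of the spectral cutoff by Johannes [13], and of related filters by Hall and Meister [10] and Kent and Ruppert [16]. Other losses have been studied for different estimators (see Devroye [5], Lounici and Nickl [18], Lepski and Willer [17], Belomestny and Goldenshluger [1]). For a deconvolution kernel, the exact-data reconstruction is an approximation of unity, and our question is trivial. For the methods considered here, the reconstruction inherits the oscillations of the noise spectrum. We know of no earlier result giving their range of $L^p$ convergence in this situation.

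Under the assumptions stated below on the mollifier, and for $1<p<\infty$, we:

1. determine the exact range of convergence of mollification and Tikhonov regularization, endpoint included, for noise that is smooth on a bounded interval with power behavior at its ends;
2. determine the exact range for the spectral cutoff, for a larger class that also contains the compactly supported splines;
3. exhibit a step function noise for which none of these methods converges when $p\ne2$.

Convergence always means convergence for *every* density in $L^p$. Our counterexamples are continuous and bounded, but we do not claim that they are smooth or compactly supported.

The tools come from planar harmonic analysis. Items 2 and 3 rest on the Besicovitch set argument of Fefferman [7], and on its version for smooth profiles due to Kenig and Tomas [15]. The closest earlier result is that of Caspers, Parcet, Perrin and Ricard [3, Theorem A.1]. They construct unbounded idempotent multipliers on $\mathbb R$ by restricting periodic planar sets to an irrational line. Here the multipliers are imposed by the statistical method, and the counterexamples must be probability densities. This last constraint produces the exponents of item 1. Their proof adapts the $L^2$ and $L^4$ techniques developed for Bochner–Riesz means (Carleson and Sjölin [2], Fefferman [8]).

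Section 2 fixes the setting. Section 3 treats mollification and Tikhonov regularization. Section 4 gives a general criterion for divergence and applies it to items 2 and 3. Section 5 compares the methods on examples, and Section 6 concludes. An appendix collects the classical facts that we use.

## 2 Setting

In this section we recall the filters of [19] and define convergence.

### 2.1 Model and notation

We observe $Y=X+\varepsilon$, where $X$ and $\varepsilon$ are independent, with densities $f$ and $\gamma$. The mollifier is $\varphi_\beta=\beta^{-1}\varphi(\cdot/\beta)$. Two assumptions are in force throughout:

- (A1) $\gamma$ has compact support;
- (A2) $\varphi$ is a probability density with mean zero and finite variance, and $\xi\hat\varphi'(\xi)$ is bounded.

By (A1), $\hat\gamma$ is entire, so its zeros are isolated. The Gaussian and uniform mollifiers of [19] satisfy (A2). This assumption implies that $|1-\hat\varphi(t)|\sim ct^2$ at the origin, with $c>0$, and that
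$$|1-\hat\varphi(t)|\asymp\min(1,t^2),\qquad |t\hat\varphi'(t)|\lesssim|1-\hat\varphi(t)|.\tag{1}$$

We write $e(t)=e^{2i\pi t}$, $\hat f(\xi)=\int e(-x\xi)f(x)\,\mathrm dx$ and $d(t)=\operatorname{dist}(t,\mathbb Z)$. The operator with Fourier multiplier $m$ is $m(D)$. Its kernel is $\check m$, and its norm on $L^p$ is $\|m\|_{(p)}$. The class $\Sigma^s$ consists of the functions $A$, smooth for large $\xi>0$, such that $A^{(k)}(\xi)=O(\xi^{s-k})$ for every $k\ge0$. Exponents $p$ lie in $(1,\infty)$. Implicit constants may depend on $\gamma$, $\varphi$ and $p$, but never on the regularization parameter.

### 2.2 Filter-type methods

A filter $\Phi$ reconstructs $f$ from exact data as $R_\lambda f=m_\lambda(D)f$, where $m_\lambda=\Phi\hat\gamma$. Here $\lambda$ stands for the relevant parameter $a$, $\alpha$ or $\beta$. Define the *notch function*
$$N=\frac{b^2}{|\hat\gamma|^2+b^2}.$$
The methods are the following.

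| Method | $b$ | $m_\lambda$ |
|---|---|---|
| Tikhonov (TK) | $\sqrt\alpha$ | $1-N$ |
| Modified mollification (MM) | $\lvert1-\hat\varphi_\beta\rvert$ | $1-N$ |
| Mollification (MO) | $\lvert1-\hat\varphi_\beta\rvert$ | $\hat\varphi_\beta(1-N)$ |
| Spectral cutoff (SC) | | $\mathbb 1_{\{\lvert\hat\gamma\rvert^2\ge a\}}$ |

Each $R_\lambda$ is bounded on $L^p$. This follows from Wiener's lemma for the first three methods, and from M. Riesz's theorem for the last. Moreover, $|m_\lambda|\le1$ and $m_\lambda\to1$ almost everywhere as $\lambda\downarrow0$. Hence $R_\lambda f\to f$ in $L^2$ for $f\in L^2$.

We say that a method *converges in $L^p$* if $\|R_\lambda f-f\|_p\to0$ as $\lambda\downarrow0$, for every probability density $f\in L^p$.

We say that it *breaks down* if, for every sequence $\lambda_n\to0$, there is a probability density $f\in C_0(\mathbb R)$ such that
$$\limsup_n\|R_{\lambda_n}f\|_p=\infty\quad\text{for all }p\neq2.\tag{2}$$
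Here $C_0(\mathbb R)$ is the space of continuous functions vanishing at infinity.

**Remark 1.** These notions govern statistical consistency. The estimator $f_{n,\lambda}=n^{-1}\sum_{j\le n}\check\Phi(\cdot-Y_j)$ has mean $R_\lambda f$. Minkowski's inequality and the type inequality in $L^p$ give
$$\|R_\lambda f-f\|_p\le\mathbb E\|f_{n,\lambda}-f\|_p\le\|R_\lambda f-f\|_p+C_p\|\check\Phi\|_p\,n^{-\min(1/2,\,1-1/p)}.$$
Our negative results thus apply to the risk, for deterministic parameters tending to zero. Conversely, suppose that $\check\Phi\in L^p$, as is the case for MO with bounded $\varphi$. Then convergence in $L^p$ gives consistency whenever $\lambda_n\to0$ slowly enough.

## 3 Mollification

In this section we compute the critical exponent of MO, MM and TK.

### 3.1 The critical exponent

Up to translation and scaling, the noises under consideration are as follows:

- (A3) $\gamma(x)=x^{\nu-1}(1-x)^{\nu'-1}\gamma_0(x)$ on $(0,1)$ and $\gamma=0$ elsewhere, where $\nu,\nu'>0$, $\gamma_0\in C^\infty[0,1]$ and $\gamma_0(0)\gamma_0(1)>0$.

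We attach to $\gamma$ a *matching order* $r$. If $\nu\neq\nu'$, let $r=0$. If $\nu=\nu'$, write $\gamma(x)=(\sin\pi x)^{\nu-1}v(x)$, so that $v\in C^\infty[0,1]$, and let
$$r=\inf\{k\ge0:\ v^{(k)}(0)\ne v^{(k)}(1)\}\in\{0,1,\dots,\infty\}.$$

**Theorem 2.** *Assume (A2) and (A3), and consider any of the methods MO, MM and TK.*

1. *If $r$ is even or infinite, the method converges in $L^p$ for all $p\in(1,\infty)$.*
2. *If $r$ is odd, it converges in $L^p$ if and only if*
$$p\ge p_r:=\frac{2r+2}{2r+1}.$$
*In this case there is a density $f\in C_0(\mathbb R)$, depending only on $\nu$, such that $\|R_\lambda f\|_p\to\infty$ as $\lambda\downarrow0$, for every $p\in(1,p_r)$.*

The proof uses four lemmas. Reflection does not change $|\hat\gamma|$, so we assume $\nu\le\nu'$. We put $\theta_0=(\nu+1)/2$.

### 3.2 The shape of the notches

**Lemma 3.** *For large $\xi>0$,*
$$|\hat\gamma(\xi)|=|A(\xi)|\,|e(\xi-\theta_0)-\rho(\xi)|,$$
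*where $A\in\Sigma^{-\nu}$, $|A|\asymp\xi^{-\nu}$ and $\rho\in\Sigma^0$. Moreover:*

- *if $r=0$, then $|\rho|$ has a limit different from $1$;*
- *if $1\le r<\infty$, then $\log\rho-c(i\xi)^{-r}\in\Sigma^{-r-1}$ for some real $c\ne0$;*
- *if $r=\infty$, then $\log\rho\in\Sigma^{-k}$ for every $k$.*

PROOF. A smooth partition of unity separating the endpoints gives $\hat\gamma=A+e(-\xi)B$. By (11) in the appendix, $A$ and $B$ are symbols of exact orders $-\nu$ and $-\nu'$. Put $\rho=e^{-i\pi\nu}B/A$. Then $\hat\gamma=A\,(1-\rho\,e(\theta_0-\xi))$. If $\nu<\nu'$, then $\rho\to0$.

Let $\nu=\nu'$. The function $s(x)=(\sin(\pi x)/x)^{\nu-1}$ is even and smooth near $0$. Let $a_k$ and $a_k'$ be the one-sided Taylor coefficients at $0$ of $s(x)v(x)$ and $s(x)v(1+x)$. Then (11) gives
$$A\sim\sum_ka_k\frac{\Gamma(\nu+k)}{(2i\pi\xi)^{\nu+k}},\qquad e^{-i\pi\nu}B\sim\sum_ka_k'\frac{\Gamma(\nu+k)}{(2i\pi\xi)^{\nu+k}}.$$
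The coefficients are real, $a_0$ and $a_0'$ are positive, and $r$ is the first index with $a_k\ne a_k'$. Dividing the two expansions proves the lemma. ■

This explains the role of parity. For even $r$, the quantity $||\rho|-1|$ is of the same order as $|\rho-1|$. For odd $r$, the leading perturbation is in the phase of $\rho$. It bends the notches away from an arithmetic progression while leaving them deep.

If $r=\infty$, we replace $r$ in the rest of this subsection by an arbitrary odd integer, at least $3$. This is legitimate because, for odd $r$, Lemmas 4 and 5 use only that $\log\rho\in\Sigma^{-r}$.

For large $\xi$, put $W=b/|A|$ and
$$\mathcal N(\xi,\theta)=\frac{W(\xi)^2}{W(\xi)^2+|e(\theta)-\rho(\xi)|^2},\qquad\Delta=W+|e(\theta)-\rho|.$$
Then $N(\xi)=\mathcal N(\xi,\xi-\theta_0)$. By (1), $|\xi W'|\lesssim W$. Also $|\rho-1|+|\xi\rho'|\lesssim\xi^{-r}$. Differentiating $\log\mathcal N$, we get, for $j=0,1$,
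$$|\partial_\theta^j\mathcal N|\lesssim\Delta^{-j}\mathcal N,\qquad|\partial_\xi\partial_\theta^j\mathcal N|\lesssim\xi^{-1}\bigl(1+\xi^{-r}/\Delta\bigr)\Delta^{-j}\mathcal N.\tag{3}$$

The letter $K$ denotes a power of $2$ with $K\ge K_0$, where $K_0$ is a large constant. Choose $\psi\in C_c^\infty(1/2,2)$, $\psi\geq0$, whose dyadic dilates sum to $1$. Put
$$w=\sqrt\alpha\,K^\nu\ \ \text{(TK)},\qquad w=\beta^2K^{\nu+2}\ \ \text{(MM, MO)},\qquad\kappa=wK^{r+1}.$$
Call $K$ *narrow* if $w\le K^{-r}$. By (1), on $[K/4,4K]$ we have $W\asymp w$ if $K$ is narrow, and $W\gtrsim K^{-r}$ otherwise.

Let $r$ be odd. Fix $C_0$ so large that $d(\theta)\ge C_0K^{-r}$ implies $|e(\theta)-\rho(\xi)|\ge K^{-r}$ for $\xi\ge K/2$. We may assume $K_0\ge8C_0$. Let $\chi\in C_c^\infty(-2C_0,2C_0)$ be real and equal to $1$ on $[-C_0,C_0]$. For narrow $K$, set
$$N_K(\xi)=\psi(\xi/K)\,\chi\bigl(K^rd(\xi-\theta_0)\bigr)\,N(\xi).$$

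**Lemma 4.** *For every $p$, the following quantities are bounded uniformly in $\lambda$:*

1. *$\|\mathbb 1_{[-L,L]}N\|_{(p)}$, for each fixed $L$;*
2. *$\|N\|_{(p)}$, if $r$ is even;*
3. *$\|\mathbb 1_{(0,\infty)}N-\sum_{K\text{ narrow}}N_K\|_{(p)}$, if $r$ is odd.*

PROOF. We have $|N'|\lesssim|b'|/b+|\hat\gamma'/\hat\gamma|$. On $[-L,L]$, this is bounded by a constant divided by the distance to a finite set, made of the origin and the zeros of $\hat\gamma$. The one-dimensional Marcinkiewicz theorem, applied around each of these points, gives the first claim.

Wherever $\Delta\gtrsim\xi^{-r}$, we have $d(\theta)\lesssim|e(\theta)-\rho|+|\rho-1|\lesssim\Delta$. There, (3) gives
$$|\partial_\xi^i\partial_\theta^j\mathcal N|\lesssim\xi^{-i}d(\theta)^{-j},\qquad i,j\in\{0,1\}.\tag{4}$$
Let $\Theta=\sum_{K\geq K_0}\psi(\xi/K)$ if $r$ is even. If $r$ is odd, subtract from this sum the terms $\psi(\xi/K)\chi(K^rd(\theta))$ with $K$ narrow. In both cases $\Theta$ satisfies the bounds (4).

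On the support of $\Theta$ we have $\Delta\gtrsim\xi^{-r}$. For even $r$, this is because $\Delta\ge||\rho|-1|$. For odd $r$, either $\xi\asymp K$ with $K$ not narrow, or $\xi\asymp K$ and $d(\theta)\ge C_0K^{-r}$. Hence Lemma 11 applies to $\Theta\mathcal N$. The remaining low frequencies are covered by the first claim, and $N$ is even. ■

From now on $r$ is odd and $K$ is narrow. Let $\zeta$ be the inverse, near $+\infty$, of
$$\xi\mapsto\xi-\theta_0-\tfrac1{2\pi}\operatorname{Im}\log\rho(\xi).$$
The points $\xi_k=\zeta(k)=k+\theta_0+O(k^{-r})$ are the centers of the notches. If the matching order is finite, Lemma 3 also gives
$$|\zeta''(t)|\asymp t^{-r-2}.\tag{5}$$
Define
$$H(\xi)=\sum_{K/8\le k\le8K}\frac1{1+(\xi-\xi_k)^2/w^2},\qquad\text{so that}\qquad\check H(x)=\pi we^{-2\pi w|x|}\sum_ke(\xi_kx).$$
Clearly $H\lesssim1$ and $\int H\lesssim Kw$. On $[K/4,4K]$ we have $|e(\xi-\theta_0)-\rho(\xi)|\gtrsim\min_k|\xi-\xi_k|$, and hence $N\lesssim H$. We claim that
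$$|N_K|+w|N_K'|\lesssim H,\qquad\text{and}\qquad\kappa\,|N_K(\cdot+1)-N_K|\lesssim H\quad\text{if }\kappa\ge1.\tag{6}$$
The first bound follows from (3) and $K^r\le1/w$. For the second, a unit shift leaves $\theta=\xi-\theta_0$ unchanged modulo $1$. It then suffices to note that $\kappa\le K$, and that $|\partial_\xi\log\mathcal N|\lesssim1/\kappa$ by (3).

We shall use the weight $\omega(x)=1+w|x|+\kappa d(x)$. Integrating first over unit intervals, we find
$$\int\omega^{-q}\asymp\frac1{w\max(1,\kappa)}\qquad(q>2).\tag{7}$$

**Lemma 5.** *We have*
$$\|\check N_K\|_\infty\lesssim Kw,\qquad\|\check N_K\|_{p_r}\lesssim\min\bigl(\kappa^{1/(2r+2)},\,\kappa^{(1-r)/(2r+2)}\bigr).$$

PROOF. The first bound follows from $\int H\lesssim Kw$. Since $d(x)\asymp|e(x)-1|$, Plancherel's theorem and (6) give $\|\omega\check N_K\|_2\lesssim(Kw)^{1/2}$. When $\kappa<1$, the last term of $\omega$ is bounded and plays no role.

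Put $t=1/p_r-1/2=r/(2r+2)$. By Hölder's inequality and (7),
$$\|\check N_K\|_{p_r}\lesssim(Kw)^{1/2}\bigl(w\max(1,\kappa)\bigr)^{-t}=\kappa^{1/2-t}\max(1,\kappa)^{-t}.\qquad■$$

### 3.3 The endpoint $4/3$

When $r=1$, Lemma 5 bounds each scale with $\kappa\ge1$ by a constant only. The number of these scales is unbounded as $\lambda\downarrow0$. The next lemma sums them.

**Lemma 6.** *Let $r=1$, and let $T$ be the sum of the operators $T_K=N_K(D)$ over the narrow $K$ with $\kappa\ge1$. Then $\|Tf\|_{4/3}\lesssim\|f\|_{24/23}$.*

PROOF. Since $T$ is self-adjoint, it suffices to show that $\|Tg\|_{24}\lesssim\|g\|_4$. Put $\delta=Kw$. Then $K^{-2}\le w\le K^{-1}$ and $w\kappa=\delta^2$.

*Step 1: an $L^2$ to $L^{12}$ bound.* Let $Z(x)=\sum_ke(\xi_kx)$ be the sum appearing in $\check H$. The $\xi_k$ are separated, so $\int_j^{j+1}|Z|^2\lesssim K$ for every $j$. We have $|Z|\lesssim K$. By (5) and van der Corput's test, we also have
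$$|Z(x)|\lesssim(|x|/K)^{1/2}+(K^3/|x|)^{1/2}.$$
Bounding four of the six factors by their supremum on each unit interval, we obtain
$$\|\check H\|_6^6\lesssim w^6K\Bigl(K^5+\sum_{j>K}\frac{K^6}{j^2}+\sum_{j\ge1}\frac{j^2e^{-wj}}{K^2}\Bigr)\lesssim w^6K\,(K^5+w^{-3}K^{-2})\lesssim\delta^6.$$
If $|m|\lesssim H$, Young's inequality gives
$$\|\bar m(D)f\|_2^2\lesssim\langle\check H*f,f\rangle\lesssim\delta\|f\|_{12/11}^2.$$
By duality, $\|m(D)g\|_{12}\lesssim\delta^{1/2}\|g\|_2$.

*Step 2: localization.* Let $\ell_0=1$, $\ell_1=wx$ and $\ell_2=\kappa(e(x)-1)$, so that $\sum|\ell_j|^2\asymp\omega^2$. For $g\in C_c^\infty$, write
$$g=\sum_i\ell_ig_i,\qquad g_i=\frac{\bar\ell_i\,g}{\sum_j|\ell_j|^2},\qquad|g_i|\lesssim|g|/\omega.$$
Up to factors of constant modulus, the commutators of $T_K$ with $\ell_1$ and $\ell_2$ have multipliers $wN_K'$ and $\kappa(N_K(\cdot+1)-N_K)$. By (6), Step 1 applies to them and to $T_K$. Therefore
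$$\|\omega^{-1}T_Kg\|_{12}\lesssim\delta^{1/2}\|\omega^{-1}g\|_2.$$
Apply this to all translates of $g$, raise to the power $12$, and integrate over the translations. By (7) and Young's inequality,
$$\delta^{-2}\|T_Kg\|_{12}^{12}\lesssim\delta^6\bigl\|\omega^{-2}*|g|^2\bigr\|_6^6\le\delta^6\|\omega^{-2}\|_{3/2}^6\|g\|_4^{12}\lesssim\delta^{-2}\|g\|_4^{12}.$$
Thus $T_K:L^4\to L^{12}$ is uniformly bounded. Put $G_K=T_Kg$. The Littlewood–Paley inequality yields
$$\sum_K\|G_K\|_{12}^4\lesssim\sum_K\|\mathbb 1_{[K/2,2K]}(D)g\|_4^4\lesssim\|g\|_4^4.\tag{8}$$

*Step 3: distant scales interact weakly.* The spectrum of $G_K$ lies in
$$\{K/2\le\xi\le2K,\ d(\xi-\theta_0)\le2C_0/K\}.$$
For suitable fixed $\psi_1,\chi_1\in C_c^\infty$, the function $\sum_k\psi_1(k/K)\chi_1(K(\xi-k-\theta_0))$ equals $1$ on this set. By Poisson summation, its kernel is bounded by a constant times
$$\Pi_K(x)=(1+|x|/K)^{-2}(1+Kd(x))^{-2}.$$
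As $\|\Pi_K\|_1\lesssim1$, Jensen's inequality gives $|G_K|^{12}\lesssim\Pi_K*|G_K|^{12}$. For $K\le K'$ and every $y$,
$$\Pi_K*\Pi_{K'}(y)\le\int(1+|x|/K)^{-2}\bigl(1+K'd(y-x)\bigr)^{-2}\mathrm dx\lesssim K/K'.$$
It follows that
$$\|G_KG_{K'}\|_{12}\lesssim(K/K')^{1/12}\|G_K\|_{12}\|G_{K'}\|_{12}.$$
Fix $l\ge0$. The spectrum of $G_KG_{2^lK}$ lies in $[2^{l-1}K,2^{l+2}K]$. The Littlewood–Paley and Cauchy–Schwarz inequalities, together with (8), give
$$\Bigl\|\sum_KG_KG_{2^lK}\Bigr\|_{12}\lesssim\Bigl(\sum_K\|G_KG_{2^lK}\|_{12}^2\Bigr)^{1/2}\lesssim2^{-l/12}\|g\|_4^2.$$
Summing over $l$, we obtain $\|Tg\|_{24}^2=\|(\sum_KG_K)^2\|_{12}\lesssim\|g\|_4^2$. ■

### 3.4 Convergence and divergence

PROOF OF THE THEOREM. *Convergence.* We first show that, for $p$ in the stated range,
$$\|R_\lambda f\|_p\lesssim\|f\|_1+\|f\|_p.\tag{9}$$
Convolution with $\varphi_\beta$ is a contraction, and $N$ is even. By Lemma 4, it only remains to bound $\sum_KN_K(D)f$ for odd $r$.

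If $p>p_r$, interpolating the two bounds of Lemma 5 gives $\|\check N_K\|_p\lesssim(Kw)^{1-p_r/p}$. The numbers $Kw$ increase geometrically with $K$ and do not exceed $1$. Hence $\sum_K\|\check N_K\|_p\lesssim1$, and Young's inequality gives (9).

Let $p=p_r$. The numbers $\kappa$ also increase geometrically. So the bounds of Lemma 5 have a bounded sum if $r\ge3$. If $r=1$, this remains true for the scales with $\kappa<1$. Lemma 6 covers the other scales, because $\|f\|_{24/23}\le\|f\|_1+\|f\|_{4/3}$.

If the matching order is infinite, we choose the auxiliary odd integer so large that $p_r<p$. This proves (9) in all cases.

Now let $\hat f\in C_c^\infty$. Then $R_\lambda f\to f$ in $L^2$. By the first part of Lemma 4, $R_\lambda f$ is bounded in every $L^q$ with $1<q<\infty$. Hence $R_\lambda f\to f$ in $L^p$. Such functions are dense in $L^1\cap L^p$, so (9) completes the argument.

*Divergence.* Let $r$ be odd and $p<p_r$. Consider the density
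$$f(x)=c\,(1+\cos2\pi\theta_0x)\sum_{j\ge1}\frac{e^{-|x|/2^j}}{j^2}\left(\frac{\sin2^j\pi x}{2^j\sin\pi x}\right)^2.$$
With $L=2^j$, the $j$th term of the series has Fourier transform
$$\frac1{j^2}\sum_{|k|<L}\Bigl(1-\frac{|k|}L\Bigr)\frac2{1+4\pi^2L^2(\xi-k)^2}\ \ge0.$$
Its integral and its supremum are $O(j^{-2})$, so $f$ is well defined and belongs to $C_0(\mathbb R)$.

For small $\lambda$, choose $K$ with $\kappa\asymp1$, that is, $w\asymp K^{-r-1}$. Then $K$ is narrow, and $K\to\infty$ as $\lambda\downarrow0$. Let $\xi\in[K,2K]$ be within distance $w$ of some $\xi_k$. The term $L=4K$ shows that $\hat f(\xi)\gtrsim(\log K)^{-2}$. Since $r$ is odd, Lemma 3 gives $||\rho(\xi)|-1|\lesssim w$, so that $N(\xi)\gtrsim1$.

Define $G$ by $\hat G=\mathbb 1_{[K,2K]}N\hat f$. For MO, insert the additional factor $\hat\varphi_\beta$, which tends to $1$ uniformly on $[K,2K]$ because $\beta K\to0$. By M. Riesz's theorem and the bounds above,
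$$\|G\|_p\lesssim\|R_\lambda f\|_p+\|f\|_p,\qquad\|G\|_2\gtrsim K^{1/2}w^{1/2}(\log K)^{-2}.$$

On the other hand, $|\hat G|\lesssim H$. Hence
$$\|G\|_4^4\lesssim\|H*H\|_2^2=\|\check H\|_4^4\lesssim w^3\sum_{k_1,\dots,k_4}\Bigl(1+\frac{|\xi_{k_1}+\xi_{k_2}-\xi_{k_3}-\xi_{k_4}|}w\Bigr)^{-2}.$$
The terms with $k_1+k_2\ne k_3+k_4$ contribute $O(K^3w^2)=O(1)$ to the sum. The other quadruples have the form $(k+i,k+j,k,k+i+j)$. For these, (5) shows that the numerator is comparable to $|ij|K^{-r-2}\asymp w|ij|/K$. Their contribution is
$$\lesssim K\sum_{|i|,|j|\le8K}(1+|ij|/K)^{-2}\lesssim K^2\log K.$$
Thus $\|G\|_4\lesssim K^{1/2}w^{3/4}(\log K)^{1/4}$.

Finally, Hölder's inequality bounds $\|G\|_2$ by a geometric mean of $\|G\|_p$ and $\|G\|_4$. It follows that
$$\|G\|_p\gtrsim K^{1/2}w^{1-1/p}(\log K)^{-C}\asymp K^{\frac12-(r+1)(1-\frac1p)}(\log K)^{-C}.$$
The exponent of $K$ is positive exactly when $p<p_r$. ■

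## 4 A framework for divergence

We now describe a mechanism that rules out every exponent $p\neq2$ at once.

### 4.1 Planar limits

Fix a method and a sequence $\lambda_n\to0$, and write $m_n=m_{\lambda_n}$ and $R_n=R_{\lambda_n}$. Let $M$ be a bounded, almost everywhere continuous function on $\mathbb R^2$. We call $M$ a *planar limit* of $(m_n)$ if, for every $h>0$, there are real numbers $\sigma_n$ and $\tau_n\to\infty$ such that
$$m_n(\sigma_n+k\tau_n+y)\longrightarrow M(kh,y)\quad\text{for all }k\in\mathbb Z\text{ and almost all }y.$$

**Proposition 7.** *Suppose that, for every $q\in(1,\infty)\setminus\{2\}$, the supremum of $\|M\|_{(q)}$ over the planar limits of $(m_n)$ is infinite. Then (2) holds for some density $f\in C_0(\mathbb R)$.*

PROOF. Let $\mathcal X$ be the real Banach space $L^1\cap C_0$. Suppose that, for some $p\ne2$,
$$\|R_nf\|_p\le C(\|f\|_1+\|f\|_\infty)\quad\text{for all }n\text{ and }f\in\mathcal X.\tag{10}$$

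*Step 1: functions with small support.* By smoothing, (10) extends to indicators of bounded measurable sets. Let $E$ be such a set, with $0<|E|\le1$, and let $J=\lfloor1/|E|\rfloor$. Apply (10) to a union of $J$ translates of $E$, and let their mutual distances tend to infinity. We get $J^{1/p}\|R_n\mathbb 1_E\|_p\le2C$. Hence $\|R_n\mathbb 1_E\|_p\le4C|E|^{1/p}$.

Fix $q$ strictly between $p$ and $2$. For a bounded set $\Omega$ with $|\Omega|\le1$, apply restricted type interpolation to $g\mapsto R_n(\mathbb 1_\Omega g)$. This gives $\|R_ng\|_q\le C'\|g\|_q$ for $g$ supported in $\Omega$, with $C'$ independent of $n$ and $\Omega$.

*Step 2: passage to the plane.* Let $M$ be a planar limit. Let $F\in C_c^\infty(\mathbb R^2)$ be supported in $[-L,L]^2$, with $L\ge1$, and let $h<1/(4L^2)$. By Poisson summation,
$$F_h(s,t):=\sum_jF(s+j/h,t)=h\sum_k\int\hat F(kh,y)\,e(khs+yt)\,\mathrm dy.$$
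Define $G_h$ by inserting the factor $M(kh,y)$ in the last integral. Put
$$g_n(t)=e(\sigma_nt)F_h(\tau_nt/h,t).$$
The support of $g_n$ has measure at most $4L^2h+o(1)$, so Step 1 applies for large $n$. By dominated convergence,
$$R_ng_n(t)-e(\sigma_nt)G_h(\tau_nt/h,t)\longrightarrow0\quad\text{uniformly in }t.$$
Both $F_h$ and $G_h$ are continuous and $1/h$-periodic in $s$. As $\tau_n\to\infty$, averaging over the fast variable gives
$$\|g_n\|_q^q\to h\|F\|_q^q,\qquad\liminf_n\|R_ng_n\|_q^q\ge h\int_{[-L,L]^2}|G_h|^q.$$
As $h\to0$, the Riemann sums $G_h$ converge pointwise to $M(D)F$. Fatou's lemma, followed by $L\to\infty$, yields $\|M\|_{(q)}\le C'$. This contradicts the hypothesis. So (10) fails for every $p\ne2$.

*Step 3: positivity.* By the Banach–Steinhaus and Baire theorems, there is $g\in\mathcal X$ such that $(R_ng)$ is unbounded in $L^p$ for every rational $p\ne2$. For each such $p$, the sequence $R_n(g_++cg_-)$ is bounded for at most one $c>0$. Choose $c$ outside this countable set, and normalize $g_++cg_-$. The other exponents follow from Hölder's inequality, since the sequence is bounded in $L^2$. ■

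### 4.2 Spectral cutoff

The cutoff depends on $|\hat\gamma|^2$ only. We make the following assumption.

- (A4) For large $\xi>0$,
$$|\hat\gamma(\xi)|^2=S(\xi)\bigl(1+\xi^{-\mu}(Q(\xi)+\eta(\xi))\bigr),\qquad0\le\mu\le1.$$
Here $S$ is real and $S-c\xi^{-2\nu}\in\Sigma^{-2\nu-\epsilon}$ for some $c,\nu,\epsilon>0$. The function $\eta$ and all its derivatives tend to zero. The function $Q$ is a real trigonometric polynomial, with arbitrary real frequencies and no constant term, and $Q\ne0$ if $\mu<1$.

**Remark 8.** If $\hat\gamma=\sum_je(-x_j\xi)A_j$, with distinct $x_j$ and expansions of the form (11), take $S=\sum|A_j|^2$. In this way (A3) implies (A4), with $\mu=\min(1,|\nu-\nu'|)$.

A compactly supported piecewise polynomial density also satisfies (A4). Consider its lowest derivative that has a jump, possibly the density itself. If this derivative jumps at exactly one knot, then $\mu=1$. Otherwise $\mu=0$, because the cross term between the two extreme such knots cannot cancel.

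**Theorem 9.** *Assume (A1) and (A4). If $\mu=1$, the spectral cutoff converges in $L^p$ for all $p\in(1,\infty)$. If $\mu<1$, it breaks down.*

PROOF. *Case $\mu=1$.* We show that the number of solutions of $|\hat\gamma|^2=a$ is bounded uniformly in $a>0$. M. Riesz's theorem then bounds $\|m_a\|_{(p)}$ uniformly. Convergence follows from the $L^2$ case, by interpolation and density.

Let $\ell=\log|\hat\gamma|^2$. For large $\xi$,
$$\ell=\log S+O(1/\xi),\qquad(\log S)'\le-\nu/\xi,\qquad\xi\ell'=-2\nu+Q'+\tilde\eta,$$
where $\tilde\eta$ and all its derivatives tend to zero. By the first two relations, all large solutions of $\ell=\log a$ lie in one interval of fixed length. On a fixed bounded interval, the number of solutions is uniformly bounded, by analyticity.

Suppose that the claim is false. By Rolle's theorem, there are intervals of fixed length, tending to infinity, on which $\xi\ell'$ has more and more zeros. Translate them to the origin. Along a subsequence, the translated functions converge with all derivatives to a trigonometric polynomial with constant term $-2\nu$. Along a further subsequence, more and more zeros cluster at one point. By Rolle's theorem again, the limit vanishes there to infinite order. This is impossible.

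*Case $\mu<1$.* Let $a_n\to0$, and choose $L_n\to\infty$ with $S(L_n)=a_n$ for large $n$. The almost periods of $Q$ are relatively dense. So, in any sequence of intervals whose lengths tend to infinity, we can pick points $t_n$ such that $Q(\cdot+t_n)\to Q$ uniformly. We pick $\sigma_n$ and $\tau_n$ with this property.

If $0<\mu<1$, take $\sigma_n=L_n+o(L_n^{1-\mu})$ and $\tau_n\sim hL_n^{1-\mu}$. Then
$$L_n^\mu\log\frac{|\hat\gamma(\sigma_n+k\tau_n+y)|^2}{a_n}\longrightarrow Q(y)-2\nu kh.$$
The level sets of $Q$ are discrete. Hence the indicator of $\{2\nu x\le Q(y)\}$ is a planar limit.

If $\mu=0$, take $\sigma_n=0$ and $\tau_n\sim hL_n$. For $k\ne0$,
$$\frac{|\hat\gamma(k\tau_n+y)|^2}{a_n}\longrightarrow\frac{1+Q(y\operatorname{sgn}k)}{|kh|^{2\nu}}.$$
For $k=0$, we have $m_n(y)\to1$ almost everywhere. Hence the indicator of $\{|x|^{2\nu}\le1+Q(y\operatorname{sgn}x)\}$, set equal to $1$ on $x=0$, is a planar limit.

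In both cases the boundary contains a smooth arc with nonzero curvature. Otherwise $Q$, or $(1+Q)^{1/(2\nu)}$, would be affine on an interval. By analytic continuation, the bounded function $Q$ would then be constant. Lemma 12 shows that the planar limit is not an $L^q$ multiplier for any $q\neq2$. Proposition 7 concludes the proof. ■

### 4.3 A noise for which all four methods break down

Theorem 2 might suggest that mollification always converges for $p\ge4/3$. This fails outside the class (A3).

**Theorem 10.** *Assume (A2). Let $\gamma=c_1\mathbb 1_{[-l_1,l_1]}+c_2\mathbb 1_{[-l_2,l_2]}$ be a probability density, with $c_1>c_2>0$ and $l_1/l_2$ irrational. Then MO, MM, TK and SC all break down.*

PROOF. For SC, apply Remark 8 and Theorem 9. For the other methods, put $\Lambda(t)=(1+t^2)^{-1}$ and
$$P(x,y)=c_1\sin2\pi(x+l_1y)+c_2\sin2\pi l_2y.$$
Then $N(\xi)=\Lambda\bigl(P(0,\xi)/(\pi\xi b(\xi))\bigr)$.

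Fix $\delta>0$. There is $L_n\to\infty$ such that $\pi\xi b(\xi)\to\delta$ whenever $\xi\sim L_n$. It is a constant multiple of $\alpha_n^{-1/2}$, or of $\beta_n^{-2/3}$. In the latter case $\beta_nL_n\to0$, so $\hat\varphi_{\beta_n}(\xi)\to1$ for such $\xi$.

The flow $t\mapsto(l_1t,l_2t)$ on $\mathbb R^2/\mathbb Z^2$ is minimal, so it visits each nonempty open set with bounded gaps. Given $h$, we may therefore choose $\sigma_n\sim L_n$ and $\tau_n\sim\sqrt{L_n}$ whose images tend to $(0,0)$ and $(h,0)$. It follows that $1-\Lambda(P/\delta)$ is a planar limit, for every $\delta>0$.

The function $P$ vanishes, with $\partial_xP\ne0$, on the curve
$$x=-l_1y-\frac1{2\pi}\arcsin\Bigl(\frac{c_2}{c_1}\sin2\pi l_2y\Bigr).$$
This curve is not a line. Lemma 12 and Proposition 7 conclude the proof. ■

## 5 Examples and comparisons

Table 1 follows from Theorems 2, 9 and 10.

| Noise | $r$ | SC | MO, MM, TK |
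|---|---|---|---|
| Beta$(\nu,\nu')$, $\lvert\nu-\nu'\rvert\ge1$ | $0$ | all $p$ | all $p$ |
| Beta$(\nu,\nu')$, $0<\lvert\nu-\nu'\rvert<1$ | $0$ | $p=2$ | all $p$ |
| Exponential, truncated to $[0,1]$ | $0$ | $p=2$ | all $p$ |
| Uniform, or $\frac\pi2\sin\pi x$ on $[0,1]$ | $\infty$ | $p=2$ | all $p$ |
| $c\,(1+x^2(1-x)^2)$ on $[0,1]$ | $3$ | $p=2$ | $p\ge8/7$ |
| Beta$(\nu,\nu)$, $\nu\ne1$ (Epanechnikov for $\nu=2$) | $1$ | $p=2$ | $p\ge4/3$ |
| Gaussian or Cauchy, symmetrically truncated | $1$ | $p=2$ | $p\ge4/3$ |
| The mixtures of Theorem 10 | | $p=2$ | $p=2$ |

Table 1: The exact set of $p\in(1,\infty)$ for which each method converges.

**Spectral cutoff versus mollification.** Under (A3), the range of mollification is strictly larger than that of the cutoff whenever $|\nu-\nu'|<1$. This gives a precise form to the morphological advantage described in [19]. The failure of the cutoff does not require zeros: the truncated exponential satisfies $|\hat\gamma(\xi)|\asymp(1+|\xi|)^{-1}$ on the whole line.

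**Tikhonov versus mollification.** Under (A3), the two methods have the same range, whatever the mollifier in (A2). The decay rate of $\hat\gamma$ does not determine this range. The sine and Epanechnikov densities have transforms with the same order of decay, each with infinitely many simple zeros. Their critical exponents are $1$ and $4/3$.

## 6 Conclusion and perspectives

For noise satisfying (A3), we have found the exact range of $L^p$ convergence of mollification, Tikhonov regularization and the spectral cutoff. For the first two, it is fixed by the first mismatch between the endpoint expansions of the noise density. For the cutoff, it is fixed by the difference between the endpoint exponents. Theorem 10 shows that $p=2$ is the only exponent for which any of these methods converges under every compactly supported noise.

We have not classified the behavior of mollification for noise with three or more singular points. We have also not determined how much smoothness of $f$ restores convergence outside the ranges above, nor treated data-driven choices of the parameter.

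## 7 Appendix: reminders

### 7.1 Oscillatory integrals and sums

Let $\nu>0$ and $u\in C_c^\infty[0,\infty)$. As $\xi\to+\infty$,
$$\int_0^\infty x^{\nu-1}u(x)e(\mp x\xi)\,\mathrm dx\sim\sum_{k\ge0}\frac{u^{(k)}(0)}{k!}\,\frac{\Gamma(\nu+k)}{(\pm2i\pi\xi)^{\nu+k}},\tag{11}$$
with principal powers (Erdélyi [6, §2.8]). The derivatives in $\xi$ are integrals of the same kind, so the expansion can be differentiated term by term.

Van der Corput's test [9, Theorem 2.2] states the following. If $F$ is real and $|F''|\asymp s$ on an interval of length $O(K)$, then $\sum_ke(F(k))=O(Ks^{1/2}+s^{-1/2})$, the sum being over the integers of that interval.

### 7.2 Fourier multipliers

The norm $\|m\|_{(p)}$ is invariant under invertible affine changes of variable and under conjugation of $p$. It is lower semicontinuous under bounded almost everywhere convergence. Indicators of intervals have uniformly bounded norms (M. Riesz). For the Marcinkiewicz and Littlewood–Paley theorems, see [20, Chapter IV].

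Restricted type interpolation [22, Chapter V] says that a linear operator satisfying $\|T\mathbb 1_E\|_p\le C|E|^{1/p}$ for two exponents is bounded for the exponents strictly between them. Its norm is controlled by $C$ and the exponents.

We also use two transference results:

- a multiplier supported in $[-1/2,1/2]^2$ has a periodic extension whose norm is at most $C_p$ times its own (Jodeit [12]);
- restricting a continuous multiplier on $\mathbb R^2$ to a line does not increase its norm (de Leeuw [4]).

**Lemma 11.** *Let $M(\xi,\theta)$ be of class $C^2$, $1$-periodic in $\theta$, and zero for $\xi\le1$. Suppose that $|\partial_\xi^i\partial_\theta^jM|\le|\xi|^{-i}d(\theta)^{-j}$ for $i,j\in\{0,1\}$. Then $\xi\mapsto M(\xi,\xi-\theta_0)$ has multiplier norm at most $C_p$.*

PROOF. Multiply $M$ by a smooth cutoff to $|\xi|\le L$, at scale $L$, and restrict it to $|\theta|\le1/2$. By the Marcinkiewicz and Riesz theorems, the result has norm at most $C_p$ on $L^p(\mathbb R^2)$. Its extension with periods $(4L,1)$ is continuous. By Jodeit's theorem and a dilation, the norm of this extension is bounded independently of $L$. Restrict it to the line $\theta=\xi-\theta_0$, and let $L\to\infty$. ■

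### 7.3 Curvature

The following lemma is due in substance to Fefferman [7] and to Kenig and Tomas [15]. We include the argument in the form that we need.

**Lemma 12.** *Let $\Lambda$ be $\mathbb 1_{[0,\infty)}$ or $t\mapsto(1+t^2)^{-1}$. Let $P$ be real and smooth near $z_0\in\mathbb R^2$, with $P(z_0)=0$ and $\nabla P(z_0)\ne0$. Suppose that $\{P=0\}$ has nonzero curvature at $z_0$. Let $(M_\delta)_{\delta>0}$ be uniformly bounded functions, equal to $\Lambda(P/\delta)$ on a fixed neighborhood of $z_0$. Then $\sup_\delta\|M_\delta\|_{(p)}=\infty$ for every $p\ne2$.*

PROOF. Suppose that the supremum is finite. By duality, we may take $p<2$. In suitable affine coordinates,
$$P=y\pm x^2+O(|xy|+y^2+|x|^3).$$
Then $M_\delta(\sqrt\delta x,\delta y)\to\Lambda(y\pm x^2)$ almost everywhere, so this limit is an $L^p$ multiplier. The functions $\Lambda(y\pm\epsilon x^2)$ have the same norm, and each $\Lambda(y-s_jx\pm\epsilon x^2)$ is a translate of $\Lambda(y\pm\epsilon x^2)$. Apply the Marcinkiewicz–Zygmund inequality to modulated functions, and let $\epsilon\to0$. We obtain
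$$\Bigl\|\Bigl(\sum_j|T_jF_j|^2\Bigr)^{1/2}\Bigr\|_p\le C\Bigl\|\Bigl(\sum_j|F_j|^2\Bigr)^{1/2}\Bigr\|_p,$$
where $T_j$ has multiplier $\Lambda(y-s_jx)$ and the slopes $s_j$ are arbitrary. The operator $T_j$ is the convolution with $\check\Lambda$ along the vector $(-s_j,1)$. Away from the origin, $\check\Lambda(t)$ equals $i/(2\pi t)$ or $\pi e^{-2\pi|t|}$.

Besicovitch's construction [21, Chapter X] provides congruent rectangles $I_j$ of length $1$ with two properties. Their translates by $2$ along their long axes are disjoint, and $|\bigcup I_j|/\sum|I_j|$ is arbitrarily small. After a rotation, and after discarding at most half of them, their directions are $(-s_j,1)$ with $|s_j|\le1$. Then $|T_j\mathbb 1_{I_j}|\gtrsim1$ on the translate of $I_j$. Hölder's inequality gives
$$\Bigl(\sum|I_j|\Bigr)^{1/p}\lesssim\Bigl(\sum|I_j|\Bigr)^{1/2}\Bigl|\bigcup I_j\Bigr|^{1/p-1/2},$$
which is a contradiction. ■
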